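# Projection method based preconditioners with inexact solvers: uniform convergence and a sharp accuracy threshold for the MAC Stokes system on a square

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pressure-correction projection preconditioner is analyzed when its velocity and pressure subproblems are solved by fixed inexact linear solvers. The setting is the staggered grid discretization of the steady or unsteady Stokes equations with constant coefficients, on a square with $n\times n$ cells and no-slip walls. If both solvers reduce the Euclidean norms of all errors and residuals by a factor $\delta<1$, then GMRES converges at a rate independent of the mesh size, the time step and the viscosity. For an economical variant of the preconditioner we require $\delta<1/3$. One multigrid V-cycle per subproblem also gives a uniform rate, provided that the number of Richardson smoothing steps exceeds an absolute constant. In contrast with block triangular preconditioning, spectral equivalence is not sufficient. For the steady problem, every $\delta\in(0,1]$ and all large $n$, there is a symmetric positive definite velocity solver with energy norm error at most $\delta$ for which GMRES can stagnate completely for $c\delta^2n$ steps, in any inner product. For exact pressure solves, the energy norm accuracy that is needed is determined up to a constant factor.

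**Key words.** projection method, inexact preconditioning, Stokes equations, multigrid, GMRES

## 1. Introduction

This paper concerns the iterative solution of the Stokes equations

$$
\rho\,\partial_t u-\mu\Delta u+\nabla p=f,\qquad \nabla\cdot u=0\quad\text{in }\Omega=(0,1)^2,\qquad u=0\quad\text{on }\partial\Omega. \tag{1.1}
$$

The density $\rho\ge0$ and the viscosity $\mu>0$ are constants, and $\rho=0$ is the steady problem.

An implicit time step on the staggered (MAC) grid leads to a saddle point system. Griffith [9] proposed one step of the projection method as a preconditioner for it. Each application requires a Helmholtz solve for the velocity and a Poisson solve for the pressure. Cai [4] analyzed the method with exact solves. He showed that the commutator of the Laplacian and the gradient is supported at the walls. He also showed that the preconditioned matrix has the same eigenvalues as under block triangular preconditioning with the Cahouet–Chabard approximation [3]. In computations, however, neither subproblem is solved exactly, and the experiments in [5] favor a single multigrid cycle for each. We know of no convergence proof for the inexact method.

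For block diagonal, block triangular and symmetrically factorized preconditioners, the effect of inexact solves is well understood. Subject to scaling conditions, each block can be replaced by a spectrally equivalent operator [1, 11, 15, 19]; see [17] for a recent application. These theories do not cover the projection preconditioner. Its last step adds a gradient to the velocity, and a gradient violates the no-slip condition.

We prove that the spectral equivalence principle is false for this preconditioner, and we identify conditions that replace it. Let $h=1/n$ be the mesh size and $\ell=\min\{1,(\mu\Delta t/\rho)^{1/2}\}$. The results, for fixed linear inner solvers, are the following.

1. Suppose that both solvers contract errors and residuals in the Euclidean norm by a factor $\delta<1$. Then GMRES converges at a rate that depends only on $\delta$ (Theorem 3.5). No smallness of $\delta$ is needed for Griffith's form of the preconditioner. For the economical form of [5] we assume $\delta<1/3$.
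2. If $n$ is a power of two, one V-cycle for each subproblem gives a uniform rate, even without Krylov acceleration. The number of Richardson smoothing steps must exceed an absolute constant (Theorem 3.7).
3. Suppose that the pressure solve is exact and the velocity solver is only known to have energy norm error $\delta$. Then the threshold for uniform convergence is $\delta\asymp(1+\ell/h)^{-1/2}$. Above a fixed multiple of it, GMRES can make no progress for $c\delta^2n$ steps (Theorem 3.8). Among discrete Sobolev norms for measuring the solver error, the critical one is $H^{1/2}$ (Corollary 3.9).

The uniform bounds hold in a norm defined in section 3. In the Euclidean norm they hold with the same rate after a delay of $O(\log n)$ steps.

The main new estimate is that the commutator term is nonexpansive in the Euclidean norm (Lemma 3.2). Our change of variables comes from distributive relaxation [2] and the gauge method [8]. The different roles of boundary conditions in $L^2$ and energy norm preconditioning were studied for scalar equations by Manteuffel and Parter [13].

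Section 2 describes the discretization and the preconditioners. Section 3 contains the analysis, and section 4 discusses its scope. The letters $C$ and $c$ denote positive constants independent of the mesh and the physical parameters.

## 2. Discretizations and preconditioners

### 2.1. Time and spatial discretizations

Divide $\Omega$ into $n\times n$ cells, $n\ge2$. Let $\mathbf U$ be the space of normal velocities on interior faces and $\mathbf P$ the space of cell values with mean zero. Inner products carry the weight $h^2$, or $h$ for one-dimensional vectors. We call the resulting norm $\|\cdot\|$ Euclidean.

Let $G:\mathbf P\to\mathbf U$ be the difference gradient. Then $-G^*$ is the discrete divergence, and $L=G^*G$ is the negative Neumann Laplacian. We apply the backward Euler scheme, divide the momentum equation by $\rho/\Delta t+\mu$, and rescale the pressure. The matrix becomes

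$$
M=\begin{bmatrix}A&G\\G^*&0\end{bmatrix},\qquad A=\sigma I+\nu K,\qquad \sigma\ge0,\quad\nu>0,\quad\sigma+\nu=1. \tag{2.1}
$$

Here $K$ is the negative vector Laplacian with no-slip conditions, and $\ell^{-2}=\max\{1,\sigma/\nu\}$. The energy norm is $\|v\|_A=(Av,v)^{1/2}$.

### 2.2. Inexact projection method based preconditioners

Let $\hat A^{-1}$ and $\hat L^{-1}$ be linear approximations of $A^{-1}$ and $L^{-1}$. The vector $(u,p)=\hat P^{-1}(f,g)$ is computed in three steps.

- *Step 1:* Compute $u^*=\hat A^{-1}f$.
- *Step 2:* Compute $b=G^*u^*-g$ and $\phi=\hat L^{-1}b$.
- *Step 3:* Set $u=u^*-G\phi$ and

$$
p=(\sigma I+\nu L)\phi\quad\text{(form I)},\qquad\text{or}\qquad p=\sigma\phi+\nu b\quad\text{(form II)}.
$$

Form I is that of [9]. Form II, from [5], saves one application of $L$. The forms coincide when $\hat L=L$. Taking $u=u^*$ in form II gives the block lower triangular preconditioner.

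For $X=A$ or $X=L$, we measure the accuracy of the solver by

$$
\delta_\alpha(\hat X)=\|X^\alpha(I-\hat X^{-1}X)X^{-\alpha}\|,\qquad0\le\alpha\le1. \tag{2.2}
$$

Thus $\delta_0$, $\delta_{1/2}$ and $\delta_1$ are the worst reduction factors of the Euclidean error, the energy error and the Euclidean residual. If $\hat X$ is symmetric, transposition gives $\delta_\alpha=\delta_{1-\alpha}$.

We shall use the Heinz interpolation inequality: for symmetric positive definite $X$ and any $W$, the function $\alpha\mapsto\|X^\alpha WX^{-\alpha}\|$ is log-convex.

### 2.3. Matrix representations

Let $T_D=\operatorname{tridiag}(-1,2,-1)$ have order $n-1$. Let $T_N$ be the same tridiagonal matrix of order $n$, with its first and last diagonal entries replaced by 1. Set $E_0=\operatorname{diag}(1,0,\dots,0,1)$ and $T_E=T_N+2E_0$. On the first velocity component,

$$
K=h^{-2}(T_D\otimes I+I\otimes T_E),
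$$

where the first factor acts in the horizontal direction [4]. The directions are exchanged for the second component.

Replacing $T_E$ by $T_N$ in $A$ gives the free-slip operator $A_N$. It satisfies

$$
A_N\le A,\qquad A_NG=G(\sigma I+\nu L). \tag{2.3}
$$

Hence $(A-A_N)G$ is the commutator studied in [4].

Put $\lambda_k=4n^2\sin^2(k\pi/2n)$, so that $4k^2\le\lambda_k\le\pi^2k^2$ for $0\le k\le n$. The following are orthonormal eigenvectors with eigenvalue $\lambda_k$:

- for $h^{-2}T_N$, the vectors $c_0=1$ and $c_k(j)=\sqrt2\cos(k\pi(j-\frac12)h)$, $1\le k<n$;
- for $h^{-2}T_E$, the vectors $\psi_k(j)=\sqrt2\sin(k\pi(j-\frac12)h)$, $1\le k<n$, and $\psi_n(j)=(-1)^{j-1}$;
- for $h^{-2}T_D$, the vectors $\chi_k(j)=\sqrt2\sin(k\pi jh)$, $1\le k<n$.

For $k\ge1$, the first component of $G(c_k\otimes\varphi)$ is $-\lambda_k^{1/2}\chi_k\otimes\varphi$. The eigenvalues of $A$, $A_N$ and $L$ lie in $[1,8n^2]$.

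## 3. Analysis

Let $\mathbf Z=G\mathbf P$ be the space of gradients, and define

$$
Q=GL^{-1}G^*,\qquad H=A^{-1}(A-A_N),\qquad (v,w)_s=(A_N^sv,w),\quad0\le s\le1.
$$

We write $\|\cdot\|_s$ for the corresponding vector and operator norms. By (2.3), $Q$ commutes with $A_N$. It is therefore the orthogonal projector onto $\mathbf Z$ in each of these inner products.

We replace $(u,p)$ by the variables

$$
y=A_N^{-1}Gp\in\mathbf Z,\qquad a=u+y\in\mathbf U,\qquad |||(u,p)|||_s^2=\|a\|_s^2+\|y\|_s^2 .
$$

Then $A^{-1}(Au+Gp)=a-Hy$ and $Qu=Qa-y$. The solver errors are

$$
E=I-\hat A^{-1}A\quad\text{on }\mathbf U,\qquad F=I-G\hat L^{-1}G^*\quad\text{on }\mathbf Z .
$$

Put $\Lambda=0$ for form I and $\Lambda=I-\sigma A_N^{-1}$ for form II. In both cases $\Lambda$ preserves $\mathbf Z$, and $\|\Lambda\|_s,\|I-\Lambda\|_s\le1$.

Following the three steps with $w=GL^{-1}b$, we find that $T=\hat P^{-1}M$ maps $(a,y)$ to $(a',y')$, where

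$$
\begin{aligned}
u^*&=(I-E)(a-Hy),& w&=Qu^*-Qa+y,\\
a'&=u^*+\Lambda Fw,& y'&=w-(I-\Lambda)Fw .
\end{aligned}\tag{3.1}
$$

A family of preconditioners, in which $n$, $\sigma$ and $\nu$ may vary, is called *uniformly convergent* if there are one $s\in(0,1]$ and one real polynomial $q$ with $q(0)=1$ such that

$$
|||q(T)|||_s\le\tfrac12 \tag{3.2}
$$

for every member of the family.

Let $d=\deg q$. Using the powers of $q$, we see that the residuals of left preconditioned GMRES in this inner product satisfy

$$
|||r_k|||_s\le2\cdot2^{-k/d}\,|||r_0|||_s .
$$

The matrix $M$, the change of variables, the weight $A_N^{s/2}$ and their inverses have norms bounded by fixed powers of $n$. Consequently, Euclidean GMRES with left or right preconditioning satisfies $\|r_k\|\le Cn^{C}2^{-k/d}\|r_0\|$.

### 3.1. Estimates for the commutator

We first bound $HQ$ at the two ends of the scale of norms.

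**Lemma 3.1.** *There is an absolute constant $\beta\in(0,1)$ such that every $y\in\mathbf Z$ can be written as $y=Qv$ with $\|v\|_A\le\beta^{-1}\|y\|_1$. Moreover, $\|HQ\|_1\le(1-\beta^2)^{1/2}$.*

*Proof.* We follow the approach of Mardal, Schöberl and Winther. The Bogovskiĭ operator has the following property [6], [14, section 3.1]. For $g\in L^2(\Omega)$ with mean zero, it gives $w\in H_0^1(\Omega)^2$ with $\nabla\cdot w=g$ and

$$
\|\nabla w\|_{L^2}\le C\|g\|_{L^2},\qquad
\|w\|_{L^2}\le C\sup_{\zeta\in H^1(\Omega),\ \nabla\zeta\ne0}\frac{\int g\zeta}{\|\nabla\zeta\|_{L^2}} .
$$

Take the piecewise constant function $g=-G^*y$. It is the divergence of the lowest order Raviart–Thomas field with face values $y$. That field has zero normal trace and $L^2$ norm at most $\|y\|$. Hence $\|w\|_{L^2}\le C\|y\|$.

Let $v$ consist of the face averages of the normal components of $w$. The divergence theorem gives $G^*v=G^*y$, so $Qv=y$. Scaled trace and Poincaré inequalities on adjacent cells, with $w=0$ on the walls, give

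$$
(Kv,v)\le C\|\nabla w\|_{L^2}^2,\qquad \|v\|\le C(\|w\|_{L^2}+h\|\nabla w\|_{L^2}).
$$

Since $h\|g\|\le\sqrt8\|y\|$ and $\|y\|_1^2=\sigma\|y\|^2+\nu\|g\|^2$, the first assertion follows.

Because $A_Ny\in\mathbf Z$, we have $\|y\|_1^2=(A_Ny,v)\le\|A^{-1}A_Ny\|_A\|v\|_A$. Thus $\|A^{-1}A_Ny\|_A\ge\beta\|y\|_1$. In the inner product $(\cdot,\cdot)_1$, the operator $H$ is self-adjoint and $0\le H\le I$. Therefore

$$
\|Hy\|_1^2\le(Hy,y)_1=\|y\|_1^2-\|A^{-1}A_Ny\|_A^2\le(1-\beta^2)\|y\|_1^2 .\qquad\square
$$

**Remark 1.** The first assertion is equivalent to a uniform lower eigenvalue bound for the exact preconditioner. Such a bound is stated in [4, section 3.2], with the steady inf-sup constant as $\beta$. The proof there treats every velocity outside $\operatorname{Ker}G^*$ as a gradient, so we do not rely on it.

**Lemma 3.2.** *For all $n$, $\sigma$ and $\nu$, we have $\|HQ\|_0\le1$. Consequently,*

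$$
\|HQ\|_s\le\theta_s:=(1-\beta^2)^{s/2},\qquad0\le s\le1. \tag{3.3}
$$

*Proof.* Write $\phi=\sum_{k,l}\phi_{kl}\,c_k\otimes c_l=\sum_kc_k\otimes\varphi_k$. The first component of $HG\phi$ is $-\sum_{k\ge1}\lambda_k^{1/2}\chi_k\otimes H_k\varphi_k$, where

$$
H_k=2(\kappa I+T_E)^{-1}E_0,\qquad \kappa=h^2(\lambda_k+\sigma/\nu)\ge\xi:=h^2\lambda_k .
$$

We claim that

$$
\lambda_k\|H_k\varphi_k\|^2\le\lambda_k\phi_{k0}^2+\frac12\sum_{l\ge1}(\lambda_k+\lambda_l)\phi_{kl}^2 . \tag{3.4}
$$

Sum (3.4) over $k\ge1$ and add the corresponding inequality for the second component. The right sides add up to $\sum(\lambda_k+\lambda_l)\phi_{kl}^2=\|G\phi\|^2$. This proves $\|HQ\|_0\le1$, and (3.3) follows by interpolation with Lemma 3.1.

To prove the claim, let $\Pi$ be the orthogonal projector onto the constants in $\mathbb R^n$, and set $B=\xi I+T_N+\xi\Pi$. Then (3.4) reads $2\xi\|H_k\varphi\|^2\le(B\varphi,\varphi)$. By homogeneity we may use the unweighted inner product for the rest of the proof.

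All these matrices commute with the reflection $j\mapsto n+1-j$, so even and odd vectors can be treated separately. On these two classes $E_0=ee^T$, with $e=(e_1\pm e_n)/\sqrt2$. We have $(e,\varphi)^2\le(B^{-1}e,e)(B\varphi,\varphi)$, and $\|(\kappa I+T_E)^{-1}e\|$ decreases with $\kappa$. It therefore suffices to show that

$$
\Gamma:=4\xi\|(\xi I+T_E)^{-1}e\|^2\cdot2(B^{-1}e,e)\le1 .
$$

Define $\eta>0$ by $2\cosh\eta=2+\xi$, and put $x=n\eta/2$ and $\tau=\tanh(\eta/2)$. Then $\xi=2\tau\sinh\eta$ and $\sinh\eta=2\tau/(1-\tau^2)$.

Let $w_j=\cosh((\frac{n+1}2-j)\eta)$ in the even case and $w_j=\sinh((\frac{n+1}2-j)\eta)$ in the odd case. The vector $w=(w_1,\dots,w_n)$ satisfies

$$
(\xi I+T_N)w=\sqrt2(w_0-w_1)e,\qquad(\xi I+T_E)w=\sqrt2(w_0+w_1)e,\qquad
\|w\|^2=\frac12\Big(\frac{\sinh2x}{\sinh\eta}\pm n\Big).
$$

Also, $B^{-1}=(\xi I+T_N)^{-1}-\Pi/(2\xi)$.

In the odd case, the two positive factors of $\Gamma$ are

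$$
\tau\coth x\,\Big(1-\tau^2-\frac{n\tau}{\sinh x\cosh x}\Big)\qquad\text{and}\qquad\frac{\tanh x}{\tau}-1 .
$$

Their product is at most 1.

In the even case, they are

$$
\tau\tanh x\,\Big(1-\tau^2+\frac{n\tau}{\sinh x\cosh x}\Big)\qquad\text{and}\qquad\frac{\coth x}{\tau}-1-\frac2{n\xi}.
$$

Hence

$$
\Gamma=\Big(1-\tau^2+\frac{n\tau}{\sinh x\cosh x}\Big)\Big(1-\Big(\tau+\frac1{n\sinh\eta}\Big)\tanh x\Big).
$$

Now $n\tau\le x$, and $\tau+1/(n\sinh\eta)\ge(\coth\eta)/n\ge1/(2x)$. It follows that

$$
\Gamma\le\Big(1+\frac{x}{\sinh x\cosh x}\Big)\Big(1-\frac{\tanh x}{2x}\Big)
=1-\frac{x}{\sinh2x}\Big(\frac{\sinh^2x}{x^2}+\frac{\tanh x}{x}-2\Big).
$$

The last bracket is nonnegative; this is the hyperbolic Wilker inequality. Indeed, by the arithmetic–geometric mean inequality it suffices that $\sinh x\,\cosh^{-1/3}x\ge x$. This holds because the left side vanishes at zero and has derivative $\frac23\cosh^{2/3}x+\frac13\cosh^{-4/3}x\ge1$. $\square$

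**Remark 2.** For $\sigma=0$, the transpose of Lemma 3.2 bounds a discrete Laplace–Leray commutator by the Laplacian, with constant 1. On smooth domains, Liu, Liu and Pego [12] proved the continuous bound with a constant below 1 and a lower order term. Cozzi and Pego [7] showed that such a strict bound fails on a large class of domains with corners.

The solver errors are given in norms defined by $A$, whereas (3.3) uses $A_N$. The next lemma compares the two.

**Lemma 3.3.** *For $v\in\mathbf U$ and $0<s<1/2$,*

$$
\|v\|_s\le\|A^{s/2}v\|\le C_s\|v\|_s, \tag{3.5}
$$

*where $C_s$ depends only on $s$. Moreover,*

$$
\|v\|_1^2\le\|v\|_A^2\le(1+8\ell/h)\|v\|_1^2 . \tag{3.6}
$$

*Proof.* The lower bounds follow from $A_N\le A$ and the operator monotonicity of $t\mapsto t^s$. For the upper bounds it suffices to consider $v=\chi_k\otimes\varphi$. Put $\omega=\sigma/\nu+\lambda_k$, so that $\omega\ge\ell^{-2}\ge1$.

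We have $(\lambda_m-\lambda_l)(c_l,\psi_m)=2h^{-2}(E_0c_l,\psi_m)$, and the right side has modulus at most $4\pi m$. For $m\ge2l$ we have $\lambda_m-\lambda_l\ge m^2$, and thus $|(c_l,\psi_m)|\le4\pi/m$.

Let $\Psi_i$ project onto the $\psi_m$ with $2^i\le m<2^{i+1}$. Let $\varphi^{(j)}$ be the part of $\varphi$ spanned by the $c_l$ with $2^j\le l+1<2^{j+1}$. We use the Frobenius norm if $i\ge j+2$, and $\|\Psi_i\|\le1$ otherwise. This gives

$$
2^{is}\|\Psi_i\varphi^{(j)}\|\le4\pi\,2^{-|i-j|\min\{s,\,1/2-s\}}\,2^{js}\|\varphi^{(j)}\| .
$$

Young's inequality for sequences now yields $(h^{-2}T_E)^s\le C_s'(I+h^{-2}T_N)^s$. Therefore

$$
(\omega I+h^{-2}T_E)^s\le\omega^sI+(h^{-2}T_E)^s\le(1+C_s')(\omega I+h^{-2}T_N)^s,
$$

which proves (3.5).

Let $|\varphi|^2=h^{-2}(T_N\varphi,\varphi)$. Summing the differences of $\varphi(j)^2$ and averaging gives

$$
\max\{\varphi(1)^2,\varphi(n)^2\}\le\|\varphi\|^2+2\|\varphi\|\,|\varphi|\le2\ell(\omega\|\varphi\|^2+|\varphi|^2).
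$$

Since $2h^{-2}(E_0\varphi,\varphi)=2h^{-1}(\varphi(1)^2+\varphi(n)^2)$, we obtain (3.6). $\square$

### 3.2. Analysis for solvers that contract in the Euclidean norm

A perturbation argument would require very accurate solvers. We avoid this by bounding the resolvent of $T$ along the whole negative real axis.

**Proposition 3.4.** *Fix $s\in(0,1]$ and $\gamma<1$, with $\gamma\le1/3$ in the case of form II. The preconditioners satisfying $\|E\|_s,\|F\|_s\le\gamma$ are uniformly convergent.*

*Proof.* All norms and inner products in this proof have index $s$, and $\theta=\theta_s$. Set

$$
\mathcal E=(I-E)^{-1},\qquad\Phi=F(I-(I-\Lambda)F)^{-1},
$$

so that $\|\Phi\|\le\gamma/(1-\gamma)$. In (3.1) we have $Fw=\Phi y'$. Hence $\mathcal PT=\mathcal M$, where

$$
\mathcal M=\begin{bmatrix}I&-H\\-Q&I\end{bmatrix},\qquad
\mathcal P=\begin{bmatrix}\mathcal E&-\mathcal E\Lambda\Phi\\-Q&I+\Phi\end{bmatrix}\qquad\text{on }\mathbf U\times\mathbf Z .
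$$

Here $H$ acts on $\mathbf Z$, where its norm is at most $\theta$. The norms of $T$ and $\mathcal P$ are bounded in terms of $\gamma$.

If $v=(I-E)z$, then $2(z,v)=\|v\|^2+\|z\|^2-\|Ez\|^2$ and $\|v\|\le(1+\gamma)\|z\|$. Thus

$$
(\mathcal Ev,v)\ge\frac{\|v\|^2}{1+\gamma}. \tag{3.7}
$$

The same inequality holds for $(I-F)^{-1}$. For $\lambda\ge0$, the operator $R_\lambda=(I+\lambda\mathcal E)^{-1}$ therefore exists, and $\|R_\lambda\|\le(1+\gamma)/(1+\gamma+\lambda)$.

Eliminating the first unknown from $\mathcal M+\lambda\mathcal P$ leaves the Schur complement

$$
\Sigma=(1+\lambda)I+\lambda\Phi-(1+\lambda)Q\big[R_\lambda H+(I-R_\lambda)\Lambda\Phi\big].
$$

We claim that $(\Sigma y,y)\ge(1-\theta)\|y\|^2$.

For form I, we have $\Sigma=I+\lambda(I-F)^{-1}-(1+\lambda)QR_\lambda H$. By (3.7) and $1+\lambda\le(1+\lambda/2)^2$,

$$
(\Sigma y,y)\ge\Big(1+\frac\lambda2-\theta\frac{1+\lambda}{1+\lambda/2}\Big)\|y\|^2\ge(1-\theta)\|y\|^2 .
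$$

For form II we may take $\gamma=1/3$, so that $\|\Phi\|\le1/2$. Expand $I-R_\lambda=\lambda((1+\lambda)I-E)^{-1}$ in a Neumann series. On $\mathbf Z$ this gives

$$
\Big\|\frac{\lambda}{1+\lambda}I-Q(I-R_\lambda)\Lambda\Big\|
\le\frac\lambda{1+\lambda}\Big(\|I-\Lambda\|+\frac{\gamma}{1+\lambda-\gamma}\Big)\le\frac{\lambda}{1+\lambda-\gamma}.
$$

Consequently,

$$
\Big\|I-\frac{\Sigma}{1+\lambda}\Big\|\le\frac{4\theta}{4+3\lambda}+\frac{3\lambda}{4+6\lambda}\le1-\frac{1-\theta}{1+\lambda},
$$

and the claim follows again.

Block elimination now bounds $(T+\lambda I)^{-1}=(\mathcal M+\lambda\mathcal P)^{-1}\mathcal P$ for $0\le\lambda\le\|T\|+1$. For larger $\lambda$ a Neumann series applies. Thus there is $C_0=C_0(s,\gamma)\ge1$ such that

$$
\|T\|\le C_0,\qquad\|(T+\lambda I)^{-1}\|\le C_0\quad\text{for all }\lambda\ge0 .
$$

We finish with the usual resolvent estimate for polynomials [16]. Let

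$$
\mathcal K=\{z\in\mathbb C:\ |z|\le2C_0,\ \operatorname{dist}(z,(-\infty,0])\ge1/(2C_0)\}.
$$

Outside the interior of $\mathcal K$, Neumann series give $\|(zI-T)^{-1}\|\le2C_0$. Cauchy's formula then yields

$$
\|q(T)\|\le\frac{C_0}{\pi}\,\operatorname{length}(\partial\mathcal K)\,\max_{\mathcal K}|q|
$$

for every polynomial $q$.

The complement of $\mathcal K$ is connected and contains zero. By Runge's theorem, $1/z$ is a uniform limit on $\mathcal K$ of polynomials $q_1$. By symmetry these can be taken with real coefficients. For a sufficiently good approximation, $q(z)=1-zq_1(z)$ satisfies (3.2), and its choice depends only on $C_0$. $\square$

**Theorem 3.5.** *Fix $\delta<1$ for form I, or $\delta<1/3$ for form II. The preconditioners whose solvers satisfy*

$$
\|I-\hat X^{-1}X\|\le\delta,\qquad\|I-X\hat X^{-1}\|\le\delta\qquad(X=A,\ L)
$$

*are uniformly convergent over all $n$, $\sigma$ and $\nu$. For symmetric solvers the two conditions are the same.*

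*Proof.* Interpolation gives $\delta_\alpha(\hat X)\le\delta$ for $0\le\alpha\le1$. We have $FG\phi=G(I-\hat L^{-1}L)\phi$ and

$$
\|G\phi\|_0^2=\|L^{1/2}\phi\|^2,\qquad\|G\phi\|_1^2=\sigma\|L^{1/2}\phi\|^2+\nu\|L\phi\|^2 .
$$

Hence $\|F\|_0,\|F\|_1\le\delta$, and so $\|F\|_s\le\delta$ for all $s\in[0,1]$.

For the velocity solver, $\|E\|_0\le\delta$, and (3.5) gives $\|E\|_{1/4}\le C_{1/4}\delta$. Therefore $\|E\|_s\le C_{1/4}^{4s}\delta$ for $0\le s\le1/4$. Choose $s>0$ so small that this bound is less than 1, or less than $1/3$ for form II. Proposition 3.4 applies. $\square$

The constant 1 in Lemma 3.2 is essential to this argument. It makes $HQ$ a strict contraction for arbitrarily small $s>0$.

### 3.3. Analysis for a single multigrid V-cycle

Let $n=2^J$ with $J\ge2$, and let $h_l=2^{-l}$ for $1\le l\le J$. Let $X_l$ be one velocity block of $A$, or the matrix $L$, on the grid of size $h_l$. In the case of $L$, read $(\sigma,\nu)=(0,1)$ in the definition below and in Lemma 3.6.

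Let $I_l$ be bilinear interpolation from level $l-1$ to level $l$. Its ghost values are obtained by odd reflection for velocities and even reflection for pressures. Put

$$
d_l=\sigma+8\nu h_l^{-2},\qquad S_l=(I-X_l/d_l)^m .
$$

The V-cycle with $m$ pre- and postsmoothing steps is the symmetric solver defined by $\hat X_1=X_1$ and

$$
I-\hat X_l^{-1}X_l=S_l(I-I_l\hat X_{l-1}^{-1}I_l^*X_l)S_l . \tag{3.8}
$$

An energy norm bound alone does not suffice for our purpose, as section 3.4 shows. We derive a bound in a weaker norm from the smoothing and approximation properties [10].

**Lemma 3.6.** *There are absolute constants $m_1$ and $C$ such that $\delta_\alpha(\hat X_J)\le Cm^{-1/2}$ for $m\ge m_1$ and $1/8\le\alpha\le7/8$.*

*Proof.* By symmetry and interpolation it suffices to take $\alpha=1/8$. After reflection, $X_l$ is a five-point operator on a grid of period 2. All operators in (3.8) respect the reflections and preserve mean zero. We may therefore work with periodic grid functions of mean zero.

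(i) *Two-level estimates.* The modes on level $l$ are $e^{i\pi k\cdot x}$, with nonzero $k\in\mathcal B_l=\mathbb Z^2\cap(-2^l,2^l]^2$. With $\vartheta_i=\pi k_ih_l/2$, the symbol of $X_l$ is

$$
a_l(k)=\sigma+4\nu h_l^{-2}(\sin^2\vartheta_1+\sin^2\vartheta_2)\le d_l .
$$

It satisfies

$$
a_l\ge d_l/4\ \text{ on }\mathcal B_l\setminus\mathcal B_{l-1},\qquad a_j\le a_l\le3a_j\ \text{ on }\mathcal B_j\quad(j\le l). \tag{3.9}
$$

Define $p_l(k)=|\cos\vartheta_1|^{r_1}|\cos\vartheta_2|^{r_2}$, where $r_i=2$ in a node-centered direction and $r_i=3$ in a cell-centered direction. The interpolation $I_l$ maps a coarse mode $k$ to the four modes $k'\in\mathcal B_l$ with $k'\equiv k\pmod{2^l}$. The coefficients have moduli $p_l(k')$. In particular, $\|I_l\|\le1$.

For nonzero $k\in\mathcal B_{l-1}$, put $t=\sin^2\vartheta_1+\sin^2\vartheta_2$. Since $a_{l-1}(k)=\sigma+4\nu h_l^{-2}\sum_i\sin^2\vartheta_i\cos^2\vartheta_i$, we have

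$$
t\le\frac{2a_l(k)}{d_l},\qquad p_l(k)^2\ge1-3t,\qquad
\max\{p_l(k),\tfrac12\}\le\frac{a_{l-1}(k)}{a_l(k)}\le1,\qquad p_l(k')\le t\quad(k'\ne k).
$$

Let $\Delta_l=X_l^{-1}-I_lX_{l-1}^{-1}I_l^*$. These inequalities and (3.9) bound every entry of its $4\times4$ Fourier blocks by $C/d_l$. On the three nonzero modes congruent to zero, $I_l^*$ vanishes and (3.9) gives the same bound.

They also show that $X_lS_lI_lX_{l-1}^{-1}$ maps the mode $k$ to itself with a coefficient of modulus at most 1. Its other three coefficients have moduli at most $C(3/4)^m$. Hence, for $m\ge m_1$,

$$
\|\Delta_l\|\le C/d_l,\qquad\|X_lS_lI_lX_{l-1}^{-1}\|\le2^{1/8},\qquad\|X_lS_l\|\le d_l/m . \tag{3.10}
$$

(ii) *Expansion over the levels.* Equation (3.8) can be written as

$$
X_l^{-1}-\hat X_l^{-1}=S_l\big[\Delta_l+I_l(X_{l-1}^{-1}-\hat X_{l-1}^{-1})I_l^*\big]S_l . \tag{3.11}
$$

Let $l_0$ be the least $l\in[2,J]$ with $8\nu h_l^{-2}\ge\sigma$, or $l_0=J$ if there is none. For $2\le l<l_0$ we have $\|S_l\|\le1/2$, so induction in (3.11) gives $\|X_l^{-1}-\hat X_l^{-1}\|\le C/\sigma$. If $l_0>2$, then $d_{l_0}\le5\sigma$.

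In all cases, therefore, the bracket in (3.11) at level $l_0$ has norm at most $C/d_{l_0}$. We redefine $\Delta_{l_0}$ to be this bracket. Then

$$
X_J^{-1}-\hat X_J^{-1}=\sum_{l=l_0}^JU_l\Delta_lU_l^*,\qquad U_l=(S_JI_J)\cdots(S_{l+1}I_{l+1})S_l .
$$

Also, $d_j/d_l\ge\frac124^{j-l}$ for $l_0\le l\le j\le J$.

(iii) *Summation.* On the finest grid, let $\Pi_{l_0}$ project onto the modes in $\mathcal B_{l_0}$. For $j>l_0$, let $\Pi_j$ project onto those in $\mathcal B_j\setminus\mathcal B_{j-1}$. If $i>j$, the operator $S_iI_i$ multiplies each Fourier coefficient with index in $\mathcal B_j$ by a number of modulus at most 1.

Let $\alpha\in\{1/8,7/8\}$. For $j\le l$, (3.9) gives

$$
d_l^{-\alpha}\|\Pi_jX_J^\alpha U_l\|\le3\max_{0\le z\le\min\{1,\,6\cdot4^{j-l}\}}z^\alpha(1-z)^m\le Cm^{-\alpha/2}2^{-(l-j)/8}.
$$

For $j>l$, apply (3.10) up to level $j$ and then use (3.9). This gives

$$
d_l^{-\alpha}\|\Pi_jX_J^\alpha U_l\|\le\frac Cm\Big(\frac{d_l}{d_j}\Big)^{1-\alpha}2^{(j-l)/8}\le\frac Cm2^{-(j-l)/8}.
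$$

By Young's inequality, the map $\mathcal U_\alpha:(w_l)\mapsto\sum_ld_l^{-\alpha}X_J^\alpha U_lw_l$ has norm at most $Cm^{-\alpha/2}$. The lemma follows from

$$
X_J^{1/8}(X_J^{-1}-\hat X_J^{-1})X_J^{7/8}=\mathcal U_{1/8}\operatorname{diag}(d_l\Delta_l)\,\mathcal U_{7/8}^* .\qquad\square
$$

**Theorem 3.7.** *There are absolute constants $m_0$ and $\gamma_0<1$ with the following property. Let $n=2^J$, $J\ge2$, and let $\hat A^{-1}$ and $\hat L^{-1}$ each be one V-cycle (3.8) with $m\ge m_0$. For both forms and all $\sigma,\nu$, the stationary iteration matrix $I-\hat P^{-1}M$ has norm at most $\gamma_0$ with respect to $\max\{\|a\|_{1/4},\|y\|_{1/4}\}$. In particular, these preconditioners are uniformly convergent. One application costs $O(mn^2)$ operations.*

*Proof.* Lemmas 3.3 and 3.6 give $\|E\|_{1/4}\le Cm^{-1/2}$. The quantity $\|G\phi\|_{1/4}^2$ is within a factor 2 of

$$
\sigma^{1/4}\|L^{1/2}\phi\|^2+\nu^{1/4}\|L^{5/8}\phi\|^2,
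$$

so Lemma 3.6 also gives $\|F\|_{1/4}\le Cm^{-1/2}$.

When $E=F=0$, (3.1) gives $(I-T)(a,y)=(Hy,QHy)$. This map has norm at most $\theta_{1/4}<1$. By (3.1) again, the solver errors change it by an operator of norm at most $Cm^{-1/2}$. A sufficiently large $m_0$ gives the contraction, and a fixed power of $1-z$ gives (3.2). The cost is a geometric sum over the levels. $\square$

### 3.4. Analysis for solvers that are accurate only in the energy norm

In this subsection $\hat L=L$, so the two forms coincide.

**Theorem 3.8.** *Let $\hat L=L$ and $c_0=\beta^2/80000$.*

*(i) The preconditioners with $\delta_{1/2}(\hat A)\le\frac12(1+8\ell/h)^{-1/2}$ are uniformly convergent.*

*(ii) Let $0<\delta\le1$ satisfy $c_0\delta^2\ge2h/\ell$, and put $N=\lfloor c_0\delta^2n\rfloor$. There is a symmetric positive definite $\hat A$ with $\delta_{1/2}(\hat A)\le\delta$ that has the following property. For every inner product, and for either left or right preconditioning, there is a real initial residual $r_0\ne0$ for which GMRES gives*

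$$
r_0=r_1=\dots=r_{N-1}.
$$

*Moreover, $I-\omega\hat P^{-1}M$ has spectral radius greater than 1 for every real $\omega\ne0$.*

*Proof.* (i) By (3.6), $\|E\|_1\le1/2$. Since $F=0$, Proposition 3.4 for form I applies with $s=1$.

(ii) The assumptions imply $N\ge\max\{2,1/\ell\}$ and $8N\le n$.

*Gradients with large slip.* Consider the $N$-dimensional space of gradients

$$
y=G\sum_{k=N+1}^{2N}t_k\,c_k\otimes(c_k+c_{k+1}+\dots+c_{2k-1}),\qquad t_k\in\mathbb R .
$$

For each term $c_k\otimes c_l$ that occurs, we have $c_l(1)\ge1$, $\lambda_k+\lambda_l\le50k^2$ and $\sigma\le\nu k^2$. Keeping only the contribution of the bottom wall to $A-A_N$, we obtain

$$
\|y\|_A^2\ge8\nu n\sum_kt_k^2k^4 .
$$

On the other hand,

$$
\|y\|_1^2\le2550\,\nu\sum_kt_k^2k^5\le5100\,\nu N\sum_kt_k^2k^4 .
$$

Hence $\|y\|_A^2\ge n\|y\|_1^2/(640N)$, and the choice of $c_0$ gives

$$
\|y\|_A\ge\frac{11}{\beta\delta}\|y\|_1 . \tag{3.12}
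$$

*A block form of the preconditioned operator.* Since $F=0$, (3.1) shows that the subspace $y=Qa$ is invariant under $T$. On it, $T$ acts as $a\mapsto(I-E)(I-HQ)a$.

During the construction of $\hat A$, all norms and adjoints on $\mathbf U$ refer to the energy inner product. The spaces $\mathbf U_1=A^{-1}\mathbf Z$ and $\mathbf U_2=\operatorname{Ker}Q$ are orthogonal complements. With respect to this splitting,

$$
I-HQ=\begin{bmatrix}\Theta&0\\-Y&I\end{bmatrix},\qquad\Theta v=A^{-1}A_NQv,\qquad Yv=Qv-v .
$$

We have $\|\Theta\|\le1$, because $\|\Theta v\|_A\le\|Qv\|_1\le\|v\|_A$.

The map $Q:\mathbf U_1\to\mathbf Z$ is bijective. Each $v\in\mathbf U_1$ has the least energy among the velocities with the same image, so Lemma 3.1 gives $\|v\|_A\le\beta^{-1}\|Qv\|_1$. Let $V_1:\mathbb R^N\to\mathbf U_1$ be an isometry onto the preimage of the space in (3.12). Then

$$
\|YV_1z\|_A\ge(11/\delta-1)|z|\ge(1+9/\delta)|z|,\qquad z\in\mathbb R^N .
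$$

*Construction of $\hat A$.* Let $R$ be twice the cyclic shift on $\mathbb R^N$. Set $D=\Theta V_1R^{-1}-V_1$, so that $\|D\|\le3/2$. For a linear map $\Xi:\mathbb R^N\to\mathbf U_2$ with $\|\Xi\|\le1$, define

$$
V_2=(YV_1+\Xi)(I-R)^{-1},\qquad W=D(V_2^*V_2)^{-1}V_2^*:\mathbf U_2\to\mathbf U_1 .
$$

Since $\|I-R\|\le3$, the least singular value of $V_2$ is at least $3/\delta$. Thus $W$ is well defined and $\|W\|\le\delta/2$.

The continuous map $\Xi\mapsto W^*V_1R$ therefore sends the closed unit ball into itself. By Brouwer's theorem it has a fixed point. At this point

$$
(V_1+WV_2)R=\Theta V_1,\qquad(W^*V_1+V_2)R=V_2-YV_1 . \tag{3.13}
$$

Define

$$
\mathcal W=\begin{bmatrix}0&W\\W^*&0\end{bmatrix},\qquad\hat A=A(I+\mathcal W),\qquad V=V_1+V_2 .
$$

The operator $\mathcal W$ is self-adjoint in the energy inner product and has norm at most $\delta/2$. Hence $\hat A$ is a symmetric positive definite matrix, and $\delta_{1/2}(\hat A)\le(\delta/2)/(1-\delta/2)\le\delta$.

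Since $I-E=(I+\mathcal W)^{-1}$, equation (3.13) says that $(I-E)(I-HQ)V=VR$. The map $V$ is injective. Thus $T$ has an $N$-dimensional invariant subspace on which it is similar to $R$. The same holds for $M\hat P^{-1}=MTM^{-1}$, and the remaining argument applies to both operators.

*Stagnation.* Fix any inner product $\langle\cdot,\cdot\rangle$. Choose a unit vector $r$ in the invariant subspace that maximizes $|\det[r,Tr,\dots,T^{N-1}r]|$, with the determinant taken in a fixed basis of that subspace. The maximum is positive because $R$ has a cyclic vector.

Replacing $r$ by $r+tT^jr$ multiplies the determinant by $\det(I+tR^j)$. By maximality and homogeneity,

$$
|\det(I+tR^j)|\le\langle r+tT^jr,\,r+tT^jr\rangle^{N/2}\qquad(t\in\mathbb R),
$$

with equality at $t=0$. Differentiating there gives $N\langle T^jr,r\rangle=\operatorname{tr}R^j=0$ for $1\le j<N$. Thus $r_0=r$ is orthogonal to every residual correction available in the first $N-1$ steps, and GMRES leaves it unchanged.

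Finally, the mean of $|1-\omega z|^2$ over the eigenvalues $z$ of $R$ is $1+4\omega^2$. This proves the last assertion. $\square$

**Corollary 3.9.** *Consider symmetric positive definite velocity solvers and exact pressure solves. If $0\le\alpha<1/4$, there is $\delta>0$ such that the preconditioners with $\delta_\alpha(\hat A)\le\delta$ are uniformly convergent. If $1/4<\alpha\le1/2$, there is no such $\delta$, even for the steady problem.*

*Proof.* The case $\alpha=0$ is contained in Theorem 3.5. For $0<\alpha<1/4$, (3.5) gives $\|E\|_{2\alpha}\le C_{2\alpha}\delta$, and Proposition 3.4 applies when $\delta$ is small.

For $1/4<\alpha\le1/2$, we have $\delta_\alpha\le(8n^2)^{1/2-\alpha}\delta_{1/2}$. Given $\delta\le1$, apply Theorem 3.8(ii) with $\ell=1$, large $n$, and the tolerance $\delta(8n^2)^{\alpha-1/2}$. The resulting solver satisfies $\delta_\alpha(\hat A)\le\delta$, and GMRES stagnates for at least $c\delta^2n^{4\alpha-1}$ steps. This number is unbounded, which contradicts (3.2). $\square$

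**Remark 3.** The failure is caused by the velocity correction in Step 3. Without it, the stationary iteration with $\hat L=L$ maps an error $(u,y)$ to

$$
u'=E(u+A^{-1}A_Ny)-A^{-1}A_Ny,\qquad y'=QHy+QE(u+A^{-1}A_Ny).
$$

If $\delta_{1/2}(\hat A)\le\delta$, then

$$
\|u'\|_A\le\delta\|u\|_A+(1+\delta)\|y\|_1,\qquad\|y'\|_1\le\delta\|u\|_A+(\theta_1+\delta)\|y\|_1 .
$$

This iteration converges uniformly once $\delta$ is below an absolute constant, in agreement with [1]. For such $\delta$, the solver constructed in Theorem 3.8(ii) works uniformly well in the block triangular preconditioner.

## 4. Concluding remarks

With exact solves, the projection and block triangular preconditioners have the same spectrum. With inexact solves they require different kinds of accuracy. The projection creates a wall slip whose energy norm can be larger than that of the input by a factor of order $(\ell/h)^{1/2}$. An energy norm bound allows the velocity solver to feed part of this energy back into the pressure error. In Sobolev norms of order below $1/2$ the slip is not amplified, and accuracy in such a norm is sufficient. The V-cycle (3.8) with enough smoothing has this accuracy. The solver in Theorem 3.8(ii) is a constructed low rank modification of $A$, and we do not claim that a standard solver behaves in this way.

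The results have several limits. The convergence rates and the number $m_0$ are not explicit, so Theorem 3.7 does not certify the particular smoothers and smoothing counts used in [5]. Nonlinear inner iterations, variable coefficients and the borderline case $\alpha=1/4$ are not treated. Finally, the proof of Lemma 3.2 divides the energy of each pressure mode between two velocity components, and we have not proved a three-dimensional version.
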